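\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Vc}{\mathcal V}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spa}{span}

\title{\Large KRYLOV SUBSPACES WITH MULTIPLE-COPY STRUCTURE\\[4pt]
AND PERIODIC HIGHER-ORDER RECURRENCES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The block-Krylov subspaces of a linear dynamical system of order $l$ are
known to consist of $l$ copies of subspaces $S_n$ of the original state
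space. This paper asks which sequences $S_n$ can be copied in this way.
The question is answered for all classes of $l\times l$ block matrices
that depend affinely on free blocks and have starting blocks
$c\otimes R$, under a nondegeneracy condition that cannot be omitted.
It is proved that such a class has the multiple-copy structure exactly
when the $S_n$ are generated by a linear recurrence of finite order with
eventually periodic coefficients. Preperiod and period can be chosen with
sum at most $l$, and this bound is sharp. The method is then applied to
systems $P_0+\sum_j f_j(s)P_j$ whose functions $f_j$ parametrize an
algebraic curve of degree $d$, regularly at the expansion point. Among
pencils that are affine in the $P_j$ and whose $S_n$ are the moment spaces
of the system for all data, the least number of block rows is exactly
$dq$, where $q$ is the first positive Weierstrass nongap at the expansion
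point.
\end{abstract}

\noindent{\small\emph{AMS subject classification:} 65F15, 15A22, 93B11, 14H55.}

\section{Introduction.}

Large higher-order linear dynamical systems are usually reduced by
applying a Krylov-subspace method to a first-order formulation. For a
system of order $l$ with $n_0$ state variables, each Krylov vector has $l$
blocks of length $n_0$. Freund~\cite{Fre05} exhibited a class of matrices,
containing these formulations, for which all $ln$ blocks of the first $n$
Krylov vectors lie in one subspace $S_n\subseteq\C^{n_0}$ of dimension at
most $n$. He also pointed out that $S_n$ need not be a block-Krylov
subspace itself.

Structure of this kind underlies the second-order and two-level orthogonal
Arnoldi procedures \cite{BaiS05,LuSB16} and the compact rational Krylov
methods \cite{VanMM15,DopG19}. Recently, Zhang, Xu, Tan, and
Su~\cite{ZhaXTS25} carried the two-level procedure over to periodic
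sequences of companion matrices. All of these results give sufficient
conditions: a block pattern is prescribed, and its Krylov vectors are shown
to be compressible. To our knowledge, it has not been asked which
subspaces $S_n$ can occur when the pattern is arbitrary.

The question matters for systems that are not polynomial or rational in the
frequency. The tensor infinite Arnoldi method \cite{JarMR17} applies to
general analytic systems and has a compressed basis, but its number of
blocks grows with every step. Certain square-root problems have exact
linearizations of fixed size \cite{RinJ21}, but that construction does not
address the structure of the Krylov subspaces. One would like to know when
a fixed size and the multiple-copy structure can be had together, and at
what cost.

In this paper we prove a converse of Freund's theorem. We consider any
class of $l\times l$ block matrices that depends affinely on free blocks,
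with starting blocks $c\otimes R$. We assume that the class is
nondegenerate, which means that the $k$-th Krylov vector has full degree
$k$ in the free blocks when these are scalars. We show that if the class
has the multiple-copy structure, then its subspaces $S_n$ come from a
recurrence of finite order with eventually periodic coefficients, and that
preperiod plus period can be taken to be at most $l$. That periodic
recurrences have the structure is elementary, and is close to what is
exploited in \cite{ZhaXTS25}. The new statement is that nothing else occurs.
Our second result gives the exact number of blocks needed to copy the
moment spaces of a system with algebraic frequency dependence, at a regular
expansion point, by a pencil that is affine in the coefficient matrices.
For a curve of degree $d$ and genus $\gamma$, this number is $d(\gamma+1)$
at all but finitely many points of the curve.

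Section~\ref{sec-classes} defines affine classes and periodic recurrences.
The two theorems are stated in Section~\ref{sec-main} and proved in
Section~\ref{sec-proofs}. Section~\ref{sec-examples} treats systems with
square roots, and Section~\ref{sec-concl} closes with some remarks. Two
appendices show that the bound on preperiod plus period is sharp and that
nondegeneracy is needed.

We write $\otimes$ for the Kronecker product, and $\C(z)$, $\C[[z]]$, and
$\C((z))$ for rational functions, formal power series, and formal Laurent
series. For a scalar or vector series, $\ord$ is the lowest exponent that
occurs, and $\ord 0=\infty$.

\section{Affine classes and periodic recurrences.}\label{sec-classes}

\subsection{Block-Krylov subspaces.}

Let $\Mc\in\C^{ln_0\times ln_0}$ and $\Rc\in\C^{ln_0\times m}$. We follow
the conventions of \cite{AliBFH00,Fre05}. Exact or inexact deflation of the
block-Krylov matrix leaves a matrix
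\begin{equation}\label{defl}
\begin{bmatrix}\Rc E_0&\Mc\Rc E_0E_1&\cdots&
\Mc^{k_0}\Rc E_0E_1\cdots E_{k_0}\end{bmatrix}
\end{equation}
of full column rank, where each $E_k$ consists of some of the columns of an
identity matrix. The first $n$ columns of \eqref{defl}, or all of them if
there are fewer than $n$, span $\Kc_n(\Mc,\Rc)$. A \emph{basis matrix} is
the product of \eqref{defl} with a nonsingular upper triangular matrix. We
denote by $S_n$ the smallest subspace of $\C^{n_0}$ with
$\Kc_n(\Mc,\Rc)\subseteq\C^l\otimes S_n$.

Case~I of \cite{Fre05} consists of the matrices
\begin{equation}\label{caseI}
\Mc=(c\otimes I)\begin{bmatrix}X_1&\cdots&X_l\end{bmatrix}
+\Sigma_0\otimes I,\qquad \Rc=c\otimes R,
\end{equation}
where $c\in\C^l$ has no zero entry. Freund's theorem says that every basis
matrix then has the form
\begin{equation}\label{copies}
\Vc=\begin{bmatrix}WU^{(1)}\\ \vdots\\ WU^{(l)}\end{bmatrix},\qquad
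U^{(1)},\dots,U^{(l)}\ \text{nonsingular and upper triangular}.
\end{equation}
Here $W$ has $n_0$ rows, and its first $n$ columns span $S_n$.

\subsection{Affine classes.}

Fix $\Sigma_0,\dots,\Sigma_g\in\C^{l\times l}$ and $c\in\C^l$. These data
define the \emph{affine class} of all pairs
\begin{equation}\label{class}
\Mc=\Sigma_0\otimes I+\sum_{j=1}^g\Sigma_j\otimes X_j,\qquad
\Rc=c\otimes R,
\end{equation}
where $n_0$, $m$, $X_j\in\C^{n_0\times n_0}$, and $R\in\C^{n_0\times m}$
are arbitrary. We call $l$ the \emph{size} of the class. The class has the
\emph{copy property} if
\[
\dim S_n\le n\quad\text{for all }n\ge1
\]
holds for all of its members with $m=1$ and exact deflation. Note that in
this situation $\Kc_n=\spa\{\Mc^k\Rc:0\le k<n\}$ for every $n$.

For $\xi\in\C^g$, set $\Sigma_\xi:=\sum_{j=1}^g\xi_j\Sigma_j$. The class is
\emph{nondegenerate} if
\begin{equation}\label{nondeg}
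\Sigma_\xi^{\,l}\,c\ne0\quad\text{for some }\xi\in\C^g .
\end{equation}
In that case $\Sigma_\xi^kc\ne0$ for all $k$, since the kernels of the
powers of an $l\times l$ matrix are constant from the $l$-th power on.

The class \eqref{caseI} is nondegenerate, because $\Sigma_\xi=c\,\xi^T$. It
is not the only class with the copy property. For example, every class with
$g=1$ has it, since then $S_n\subseteq\Kc_n(X_1,R)$. Further examples are
obtained by substituting \eqref{caseI} for $X_1$ and $R$ in such a class.

\subsection{Periodic recurrences.}\label{ssec-rec}

A \emph{periodic recurrence} of order $\delta\ge1$, period $p\ge1$, and
preperiod $\nu\ge0$ is a recurrence
\begin{equation}\label{rec}
W_0=R,\qquad W_k=\sum_{t=1}^{\min(k,\delta)}A_{k-t,t}\,W_{k-t},
\quad k\ge1,
\end{equation}
whose coefficients have the form
\begin{equation}\label{coef}
A_{i,t}=\beta_{0,i,t}I+\sum_{j=1}^g\beta_{j,i,t}X_j,\qquad
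\beta_{j,i+p,t}=\beta_{j,i,t}\quad\text{for } i\ge\nu .
\end{equation}
The scalars $\beta_{j,i,t}$ do not depend on $n_0$, the $X_j$, or $R$. The
recurrence is \emph{nondegenerate} if for each $i$ there is a $j\ge1$ with
$\beta_{j,i,1}\ne0$.

Each periodic recurrence yields an affine class, by the cyclic
reformulation of periodic systems \cite{BitC09}. If $\nu=0$, extend
$A_{i,t}$ periodically to $i<0$ and set $\nu':=0$. Otherwise, set
$A_{i,t}:=0$ for $i<0$ and $\nu':=\nu+\delta-1$. The companion matrices
\[
C_k:=\begin{bmatrix}
A_{k,1}&A_{k-1,2}&\cdots&A_{k-\delta+1,\delta}\\
I&0&\cdots&0\\ &\ddots&\ddots&\vdots\\ &&I&0\end{bmatrix}
\]
satisfy $C_{k+p}=C_k$ for $k\ge\nu'$. Put $\langle k\rangle:=k$ for
$0\le k<\nu'+p$, and $\langle k\rangle:=\langle k-p\rangle$ for larger $k$.
Let $\Mc$ have $C_k$ in position $(\langle k+1\rangle,k)$ for
$0\le k<\nu'+p$ and zeros elsewhere, and let $c$ be the first unit vector.
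We call this the \emph{cyclic class} of the recurrence. Its size is
$\delta(\nu'+p)$.

By induction, $\Mc^k\Rc$ vanishes outside position $\langle k\rangle$,
where its blocks are $W_k,\dots,W_{k-\delta+1}$, with $W_i:=0$ for $i<0$.
Similarly, $\Sigma_\xi^kc$ is a unit vector times
$\prod_{i<k}\sum_{j\ge1}\xi_j\beta_{j,i,1}$. Hence the cyclic class of a
nondegenerate recurrence is nondegenerate.

\section{Main results.}\label{sec-main}

\subsection{The converse theorem.}

\begin{theorem}\label{thm1}
For a nondegenerate affine class \eqref{class} of size $l$, the following
statements are equivalent.
\begin{enumerate}
\item[(a)] The class has the copy property.
\item[(b)] There are a periodic recurrence \eqref{rec} and vectors
$c_{ki}\in\C^l$ with $c_{kk}\ne0$ such that all members of the class
satisfy
\begin{equation}\label{tri}
\Mc^k\Rc=\sum_{i=0}^kc_{ki}\otimes W_i,\qquad k\ge0 .
\end{equation}
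\item[(c)] After one fixed change of basis in $\C^l$, every basis matrix of
every member of the class has the form \eqref{copies}.
\end{enumerate}
The recurrence in \textup{(b)} can be chosen nondegenerate and with
$\nu+p\le l$. Conversely, every nondegenerate periodic recurrence occurs in
\textup{(b)} for some nondegenerate affine class.
\end{theorem}

For $m=1$, relation \eqref{tri} gives $S_n=\spa\{W_0,\dots,W_{n-1}\}$. The
theorem therefore lists all sequences $S_n$ that a nondegenerate affine
class can copy. No cyclic pattern is assumed in \eqref{class}; the
periodicity is forced by the bound on $\dim S_n$. Appendix~A shows that
every pair $(\nu,p)$ with $\nu+p=l$ is needed. Appendix~B shows that (a)
does not imply (b) without \eqref{nondeg}.

\subsection{The least number of copies.}

We now prescribe the subspaces $S_n$ and look for the matrices. Consider
the frequency-domain system
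\begin{equation}\label{sys}
P(s)\,x(s)=b,\qquad P(s):=P_0+\sum_{j=1}^gf_j(s)P_j ,
\end{equation}
with $P_j\in\C^{n_0\times n_0}$ and $b\in\C^{n_0}$. The functions $f_j$ are
fixed and analytic at the expansion point $s_0$, and we assume that
\begin{equation}\label{regular}
f_j'(s_0)\ne0\quad\text{for at least one }j .
\end{equation}
If $P(s_0)$ is nonsingular, the \emph{moment space} $Z_n$ is the span of
the first $n$ Taylor coefficients of $x(s)$ at $s_0$. These are the spaces
onto which one projects in Pad\'e-type model reduction.

Let $\Ac$ and $\Ec$ be $l\times l$ block matrices whose blocks are fixed
linear combinations of $I,P_0,\dots,P_g$, and let $c\in\C^l$. We call
$(\Ac-z\Ec,\,c)$ a \emph{moment pencil of size $l$} if the following holds
for all $n_0$, $P_j$, and $b$ with $P(s_0)$ nonsingular: the matrix $\Ac$
is nonsingular, and, with exact deflation,
\[
\Mc:=\Ac^{-1}\Ec\quad\text{and}\quad\Rc:=\Ac^{-1}(c\otimes b)
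\quad\text{satisfy}\quad S_n=Z_n\ \text{ for all }n .
\]
No relation between the variables $z$ and $s$ is prescribed. For
$f_j(s)=s^j$, the first-order formulation used in \cite{Fre05} gives a
moment pencil of size $g$.

Affine classes fit into this setting as follows. With
\begin{equation}\label{norm}
a_j:=f_j-f_j(s_0),\qquad X_j:=-P(s_0)^{-1}P_j,\qquad R:=P(s_0)^{-1}b,
\end{equation}
we have $x=(I-\sum_ja_jX_j)^{-1}R$, and the matrices \eqref{class} come
from the pencil with
\begin{equation}\label{fromclass}
\Ac=I_l\otimes P(s_0),\qquad
\Ec=\Sigma_0\otimes P(s_0)-\sum_{j=1}^g\Sigma_j\otimes P_j .
\end{equation}

We call the system \emph{algebraic} if the field
$K_0:=\C(f_1,\dots,f_g)$ has transcendence degree one, that is, if the map
$s\mapsto(f_1,\dots,f_g)$ traces an algebraic curve. In this case, let
$\gamma$ be the genus of $K_0$, and let $o$ be the place of $K_0$ given by
the order of vanishing at $s_0$. Let $D$ be the least effective divisor
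that bounds the poles of all $f_j$. Then $d:=\deg D$ is the degree of the
curve. Finally, set
\[
q:=\min\{k\ge1:\ \text{some }h\in K_0\text{ has pole divisor }k\cdot o\}.
\]
This is the first positive Weierstrass nongap at $o$. It is classical that
$q\le\gamma+1$, with equality at all but finitely many places, and that
$q=1$ only if $\gamma=0$; see \cite{FarK92}.

\begin{theorem}\label{thm2}
Assume \eqref{regular}. If the system \eqref{sys} is not algebraic, it has
no moment pencil. If it is algebraic, the following statements hold.
\begin{enumerate}
\item[(a)] The least size of a moment pencil is exactly $dq$.
\item[(b)] This size is attained by the cyclic class of a recurrence in the
matrices \eqref{norm} with order $d$, period $q$, and preperiod $0$.
\item[(c)] If a moment pencil has the form \eqref{fromclass}, then
$\rank\Sigma_\xi\ge q$ for some $\xi$.
\end{enumerate}
\end{theorem}

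For polynomial systems of order $l$, we have $d=l$ and $q=1$, which
recovers the $l$ copies of \cite{Fre05}. By (c), a system of positive genus
cannot be handled by matrices of the form \eqref{caseI} with blocks affine
in \eqref{norm}, however large $l$ is, because $\rank\Sigma_\xi\le1$ for
such matrices. Part (c) also shows that $q$ is the least possible period of
a recurrence with preperiod $0$ that generates the moment spaces. Indeed,
$\Sigma_\xi$ has at most $p$ nonzero rows in the cyclic class of such a
recurrence.

\section{Proofs.}\label{sec-proofs}

We use the following standard facts about a function field $K$ of one
variable over $\C$, of genus $\gamma$; see \cite{FarK92,Sti09}. As usual,
$L(G)$ consists of $0$ and all $\phi\in K$ with
$\operatorname{div}\phi\ge-G$.
\begin{enumerate}
\item[(F1)] For nonconstant $\phi\in K$, the pole divisor and the zero
divisor both have degree $[K:\C(\phi)]$.
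\item[(F2)] Given two distinct places, some $\phi\in K$ has a zero at the
first and a pole at the second.
\item[(F3)] (Riemann--Roch) The number $\dim L(G)$ depends only on the
linear equivalence class of $G$. It is at least $\deg G+1-\gamma$, with
equality if $\deg G\ge2\gamma-1$.
\item[(F4)] In a finite extension of such fields, the order of the norm of
$\phi$ at a place is the sum of the orders of $\phi$ at the places above it.
\end{enumerate}

\subsection{Expansion in words.}\label{ssec-words}

In both proofs, the pencil has the form
\[
\Ac-z\Ec=N(z)\otimes I-\sum_{j=1}^gN_j(z)\otimes X_j ,
\]
where $N,N_1,\dots,N_g$ are $l\times l$ matrix polynomials of degree at
most one, and $N(0)$ and $\Ac$ are nonsingular. For the class
\eqref{class}, we have $N=I-z\Sigma_0$ and $N_j=z\Sigma_j$. Set
\begin{equation}\label{Tu}
T_j:=N^{-1}N_j,\qquad u:=N^{-1}c .
\end{equation}
These are rational in $z$ and regular at $z=0$. The series
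$V:=\sum_kz^k\Mc^k\Rc=(\Ac-z\Ec)^{-1}(c\otimes R)$ is the unique solution of
\begin{equation}\label{fix}
V=u\otimes R+\sum_{j=1}^g(T_j\otimes X_j)V .
\end{equation}

We use a familiar device from the theory of noncommutative series
\cite{BerR11}. For a word $\omega=j_1\cdots j_k$ in the letters
$1,\dots,g$, put $T_\omega:=T_{j_1}\cdots T_{j_k}$. Fix $n'\ge1$, and let
$\C^{n_0}$ have a basis $(r_\omega)$ indexed by the words of length
$|\omega|<n'$. The \emph{test data} are $R:=r_\emptyset$ and
$X_jr_\omega:=r_{j\omega}$, where $r_{j\omega}:=0$ if $|j\omega|=n'$. For
these data, \eqref{fix} gives
$V=\sum_{|\omega|<n'}T_\omega u\otimes r_\omega$. We identify the linear
functional $r_\omega\mapsto\pi_\omega$ with the noncommutative polynomial
$\pi=\sum\pi_\omega\,\omega$. Then
\begin{equation}\label{ann}
\pi\ \text{annihilates}\ S_n\quad\Longleftrightarrow\quad
\ord\,\pi(T_1,\dots,T_g)\,u\ge n .
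\end{equation}
In particular, $\dim S_n$ is the dimension of the span of the vectors
$T_\omega u$, $|\omega|<n'$, modulo $z^n$.

\subsection{A function with a single pole.}

Fix $\xi\in\C^g$ and set $T:=\sum_j\xi_jT_j$. In this subsection, we make
two assumptions. The first is
\begin{equation}\label{H1}
\ord T^ku=k\quad\text{for all }k\ge0 .
\end{equation}
It implies that the map
\[
\Phi:\C[[y]]\to\C[[z]]^l,\qquad
\Phi\Bigl(\sum_k\phi_ky^k\Bigr):=\sum_k\phi_kT^ku ,
\]
is well defined and preserves orders. The second assumption is that there
are linear maps $\theta_1,\dots,\theta_g$ of $\C[[y]]$ with
\begin{equation}\label{H2}
T_j\Phi(\phi)=\Phi(\theta_j\phi)\quad\text{and}\quad
\ord\theta_j\phi\ge\ord\phi+1\qquad\text{for all }\phi\in\C[[y]] .
\end{equation}
Both theorems rest on the next result. It produces a function $h$ such that
division by $h$ commutes with all $\theta_j$ on series of sufficiently high
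order. Division by $h$ will be the shift by one period.

\begin{proposition}\label{prop}
Assume \eqref{H1} and \eqref{H2}. Then there are a field $K$ with
$\C(y)\subseteq K\subseteq\C((y))$, an element $h\in K$, and integers
$\nu\ge0$ and $p\ge1$ with the following properties.
\begin{enumerate}
\item[(i)] Each $\theta_j$ maps $K\cap\C[[y]]$ into itself.
\item[(ii)] $p\,[K:\C(y)]\le l$, $\ \nu+p\le l$, and $p\le\rank T$.
\item[(iii)] $\ord h=-p$, and $h$ has no pole at any other place of $K$.
\item[(iv)] $\theta_j(\phi/h)=\theta_j(\phi)/h$ for all $j$ and all
$\phi\in K$ with $\ord\phi\ge\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the field $K$.}
Let $\Uc$ be the span of the vectors $T^ku$ over $\C(z)$. A hat denotes
extension of scalars to $\C((z))$. By \eqref{H1}, the $\C[[z]]$-module
generated by the vectors $z^{-k}T^ku$ lies in $\C[[z]]^l$, so it is free of
finite rank. It spans $\hat\Uc$ and is invariant under $T/z$. In a basis of
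this module, the restriction of $T$ to $\hat\Uc$ therefore has entries in
$z\,\C[[z]]$. Hence $\phi(T)$ converges on $\hat\Uc$ for every
$\phi\in\C[[y]]$, and $\Phi(\phi)=\phi(T)u$.

Decompose $\Uc=\Uc_0\oplus\Uc_1$ into $T$-invariant subspaces such that $T$
is nilpotent on $\Uc_0$ and invertible on $\Uc_1$, and write $u=u_0+u_1$.
Set $\nu:=\dim\Uc_0$ and $\rho:=\dim\Uc_1$. Then $\rho\ge1$ by \eqref{H1},
and
\begin{equation}\label{rho}
\nu+\rho\le l,\qquad\rho\le\rank T .
\end{equation}
Let $\Fc$ be the commutative $\C(z)$-algebra generated by the restriction
of $T$ to $\Uc_1$. The vector $u_1$ is cyclic for this restriction, so
evaluation at $u_1$ maps $\Fc$ bijectively onto $\Uc_1$, and $\hat\Fc$
bijectively onto $\hat\Uc_1$. The finite-dimensional algebra $\hat\Fc$ is
closed under $z$-adic limits, and $T$ is invertible in it. Thus
$y\mapsto T$ defines a ring homomorphism $\C((y))\to\hat\Fc$, which is
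injective because $\C((y))$ is a field. We regard $\C((y))$ as a subfield
of $\hat\Fc$ and set
\[
K:=\C((y))\cap\Fc .
\]

We will use the following observation repeatedly. If a subring of
$\hat\Fc$ is finite-dimensional over a subfield, then it contains the
inverse of each of its elements that is invertible in $\hat\Fc$. Indeed,
multiplication by such an element is injective on the subring, and hence
surjective. Applied to $\Fc$, this shows that $K$ is a field. It contains
$\C(y)$.

For $\phi\in\C[[y]]$, the vector $\phi(T)u_0$ is a finite sum of rational
vectors, and it vanishes if $\ord\phi\ge\nu$. Since
$\hat\Uc_1\cap\C(z)^l=\Uc_1$, we obtain
\begin{equation}\label{rat}
\phi\in K\ \Longleftrightarrow\ \Phi(\phi)\in\C(z)^l,\qquad\text{and}\qquad
\Phi(\phi)=\phi\,u_1\ \text{ if }\ord\phi\ge\nu .
\end{equation}
As the $T_j$ are rational, \eqref{H2} and \eqref{rat} prove (i).

\medskip
\emph{Step 2: the minimal polynomial of $1/z$.}
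The polynomial
\[
\det\Bigl(yN(z)-\sum_j\xi_jN_j(z)\Bigr)=\det N(z)\,\det(yI-T)
\]
in $y$ and $z$ is nonzero and has degree at most $l$ in $z$. It vanishes in
$\Fc$, by the Cayley--Hamilton theorem. Thus the subring $\C(y)[z]$ of
$\Fc$ has dimension at most $l$ over $\C(y)$. By the observation above it
contains $\C(z)$, and so it equals $\Fc$. Put $\lambda:=1/z$. The same
observation gives $z\in K[\lambda]$, so that $\Fc=K[\lambda]$. Let
\[
\mu(\Lambda)=\sum_{i=0}^\kappa\alpha_i\Lambda^{\kappa-i},\qquad
\alpha_0=1,\quad\alpha_i\in K,
\]
be the minimal polynomial of $\lambda$ over $K$. It need not be
irreducible. We have $\Fc\cong K[\Lambda]/(\mu)$, and therefore
\begin{equation}\label{kappa}
\kappa\,[K:\C(y)]\le l .
\end{equation}
In particular, $K$ is a function field of one variable, and $\ord$ is the
normalized valuation at one of its places.

\medskip
\emph{Step 3: the poles of the coefficients $\alpha_i$.}
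Let $\Oc:=\C(z)\cap\C[[z]]$, and let $\phi\in K$ with $\ord\phi\ge1$. In
the basis of Step~1, the matrix of $\phi(T)/z$ has entries in $\C[[z]]$, so
its eigenvalues are integral over $\C[[z]]$. It follows that
\begin{equation}\label{int}
\text{the characteristic polynomial of $\lambda\phi$ on $\Uc_1$ has
coefficients in $\Oc$.}
\end{equation}

Let $v$ be the normalized valuation at any place of $K$, extended to an
algebraic closure $\bar K$. Suppose that $\mu$ has a root
$\lambda_0\in\bar K$ with $v(\lambda_0)<0$. The $K$-homomorphism
$\Fc\to\bar K$ with $\lambda\mapsto\lambda_0$ sends $z$ to an element of
positive value, and hence sends $\Oc$ into the valuation ring of $v$. By
\eqref{int}, the element $\lambda_0\phi$ is integral over this ring.
Therefore
\[
v(\phi)\ge-v(\lambda_0)>0\qquad\text{for all }\phi\in K
\text{ with }\ord\phi\ge1 .
\]
By (F2), $v$ agrees with $\ord$ on $K$. The choice $\phi=y$ then gives
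$v(\lambda_0)\ge-1$.

Up to sign, the $\alpha_i$ are the elementary symmetric functions of the
roots of $\mu$. Hence $\ord\alpha_i\ge-i$, and the $\alpha_i$ have no poles
at other places. They are not all constant, because $\lambda$ is
transcendental over $\C$. Let $h$ be a coefficient $\alpha_i$ of least
order, and set $p:=-\ord h$. By (F1), we have $1\le p\le\kappa$. This
proves (iii) and, with \eqref{kappa}, the first inequality in (ii).

In view of \eqref{rho}, the other two inequalities follow once we show that
$p\le\rho$. By \eqref{int} with $\phi=y$, there is a relation
\[
1+\chi_1y^{-1}+\cdots+\chi_\rho y^{-\rho}=0\quad\text{in }\Fc,\qquad
\chi_i\in z^i\Oc .
\]
The $\chi_i$ are strictly proper rational functions of $\lambda$.
Multiplying by a monic common denominator, we obtain a monic polynomial
$\tilde\mu\in K[\Lambda]$ that vanishes at $\lambda$ and whose coefficients
have order at least $-\rho$. Write $\tilde\mu=\mu\mu_1$ with $\mu_1$ monic.
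By Gauss's lemma, the least order of the coefficients of a polynomial is
additive under products. It is $-p$ for $\mu$ and at most $0$ for $\mu_1$.
Hence $-\rho\le-p$.

\medskip
\emph{Step 4: commutation.}
Let $\phi\in K$ with $\ord\phi\ge\nu$, and put $\psi:=\phi/h$. By the
choice of $h$, all $\alpha_i\psi$ have order at least $\nu$. Thus
\eqref{rat} gives
\[
\sum_{i=0}^\kappa\lambda^{\kappa-i}\,\Phi(\alpha_i\psi)
=\mu(\lambda)\,\psi\,u_1=0 .
\]
We multiply by the matrix $T_j$, which commutes with the scalar $\lambda$,
and use \eqref{H2}:
\[
\sum_{i=0}^\kappa\lambda^{\kappa-i}\,
\Phi\bigl(\theta_j(\alpha_i\psi)\bigr)=0 .
\]
The series $\theta_j(\alpha_i\psi)$ lie in $K$ and have order at least
$\nu$. By \eqref{rat}, the polynomial
$\sum_i\theta_j(\alpha_i\psi)\Lambda^{\kappa-i}\in K[\Lambda]$ vanishes at
$\lambda$. Its degree is at most $\kappa$, so it equals
$\theta_j(\psi)\,\mu$. Comparing coefficients, we find
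$\theta_j(h\psi)=h\,\theta_j(\psi)$, which is (iv).
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}.}

\emph{(a) implies (b).}
Choose $\xi$ as in \eqref{nondeg}. Since
$T_j=z(I-z\Sigma_0)^{-1}\Sigma_j$, the series $T^ku$ begins with
$z^k\Sigma_\xi^kc$. Hence \eqref{H1} holds.

We apply the copy property to the test data, for all $n'$. It shows that
the vectors $T_\omega u$ span a space of dimension at most $n$ modulo
$z^n$. By \eqref{H1}, the vectors $u,Tu,\dots,T^{n-1}u$ are a basis of this
space. Thus $T_jT^ku$ has a unique expansion in these vectors modulo $z^n$.
By uniqueness, the expansions for different $n$ are compatible, so
$T_jT^ku=\Phi(\psi_{jk})$ for some $\psi_{jk}\in\C[[y]]$. Since
$T_j(0)=0$, we have $\ord\psi_{jk}\ge k+1$. The maps
$\theta_j(\sum_k\phi_ky^k):=\sum_k\phi_k\psi_{jk}$ therefore satisfy
\eqref{H2}. Moreover, $\sum_j\xi_j\theta_j$ is multiplication by $y$.

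Let $\theta_j$ act entrywise on matrices, and let
$w\in\C[[y]]^{n_0\times m}$ be the solution of
\begin{equation}\label{w}
w-R=\sum_{j=1}^gX_j\,\theta_j(w) .
\end{equation}
It exists and is unique because the $\theta_j$ raise orders. Given any
scalar series $\epsilon_0,\epsilon_1,\dots$ with $\ord\epsilon_i=i$, expand
$w=\sum_i\epsilon_iW_i$. By \eqref{H2}, the series
$\sum_i\Phi(\epsilon_i)\otimes W_i$ solves \eqref{fix}, and so it equals
$V$. This gives \eqref{tri}, where $c_{ki}$ is the coefficient of $z^k$ in
$\Phi(\epsilon_i)$; in particular, $c_{kk}\ne0$. It remains to choose the
$\epsilon_i$ so that the $W_i$ obey a periodic recurrence.

Take $K$, $h$, $\nu$, and $p$ from Proposition~\ref{prop}, so that
$\nu+p\le l$. Set $\tau:=1/h$ and
\[
e_{kp+i}:=\tau^ky^i,\qquad k\ge0,\quad0\le i<p .
\]
Then $\ord e_i=i$ and $e_{i+p}=\tau e_i$ for all $i\ge0$. By (iii) and
(F1), we have $[K:\C(\tau)]=p$. In a sum $\sum_{i<p}\phi_i(\tau)y^i$ with
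rational $\phi_i$, the nonzero terms have distinct orders modulo $p$. Hence
$1,y,\dots,y^{p-1}$ is a basis of $K$ over $\C(\tau)$, and such a sum lies
in $\C[[y]]$ only if all $\phi_i$ are regular at $0$.

By (i), this applies to the finitely many series $\theta_j(e_i)$ with
$i<\nu+p$. So there is a polynomial $\Delta=\Delta(\tau)$ with
$\Delta(0)=1$ such that each of the series $\Delta\,\theta_j(e_i)$,
$i<\nu+p$, is a finite linear combination of the $e_k$. By (iv),
$\theta_j(e_{i+p})=\tau\,\theta_j(e_i)$ for $i\ge\nu$. It follows that, for
some $\delta$ and all $i\ge0$,
\begin{equation}\label{band}
\Delta\,\theta_j(e_i)=\sum_{t=1}^\delta\beta_{j,i,t}\,e_{i+t},\qquad
\Delta\,e_i=e_i-\sum_{t=1}^\delta\eta_t\,e_{i+t},
\end{equation}
where $\beta_{j,i+p,t}=\beta_{j,i,t}$ for $i\ge\nu$.

If $\nu\ge1$, we take $\epsilon_i:=e_i$. Then $W_0=R$ and
$w-R=\sum_{i\ge1}e_iW_i$. We multiply \eqref{w} by $\Delta$, insert
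\eqref{band}, and compare the coefficients of $e_k$. The result is
\eqref{rec}, with $\beta_{0,0,t}=0$ and $\beta_{0,i,t}=\eta_t$ for $i\ge1$.

If $\nu=0$, we take $\epsilon_i:=\Delta\,e_i$. Now (iv) gives
$\theta_j(\Delta e_i)=\Delta\,\theta_j(e_i)$ for all $i$. Inserting
\eqref{band} directly into \eqref{w} yields \eqref{rec}, with
$\beta_{0,i,t}=\eta_t$ for all $i\ge0$.

In both cases, \eqref{coef} holds. The recurrence is nondegenerate, because
$\sum_j\xi_j\Delta\,\theta_j(e_i)=\Delta\,y\,e_i$ has order exactly $i+1$.

\medskip
\emph{(b) implies (c).}
Countably many hyperplanes cannot cover $\C^l$. We can therefore choose $l$
independent linear functionals, one after another, none of which vanishes
at any $c_{kk}$. We use them as coordinates. It suffices to treat the basis
matrix \eqref{defl}. Following the bookkeeping in \cite{Fre05}, let
\[
W:=\begin{bmatrix}W_0E_0&W_1E_0E_1&\cdots&
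W_{k_0}E_0\cdots E_{k_0}\end{bmatrix},
\]
and let $U^{(a)}$ be block upper triangular with $(i,k)$ block
$(c_{ki})_a\,E_{i+1}\cdots E_k$. Its diagonal blocks are the nonsingular
matrices $(c_{kk})_aI$, and \eqref{tri} gives \eqref{copies}.

\medskip
\emph{(c) implies (a).}
A change of basis in $\C^l$ does not affect $S_n$, and \eqref{copies} gives
$\dim S_n\le n$.

\medskip
The last assertion of the theorem holds with the cyclic class of
Subsection~\ref{ssec-rec}. \qed

\subsection{Proof of Theorem~\ref{thm2}.}\label{ssec-thm2}

\emph{The lower bound.}
Let a moment pencil of size $l$ be given. We restrict it to the data
$P_j=-X_j$ for $j\ge1$, $P_0=I+\sum_jf_j(s_0)X_j$, and $b=R$. Then
$P(s)=I-\sum_ja_j(s)X_j$ and $P(s_0)=I$. The pencil has the form considered
in Subsection~\ref{ssec-words}, and the choice $X_j=0$ shows that $N(0)$ is
nonsingular.

For the test data, $x(s)=\sum_{|\omega|<n'}a_\omega(s)\,r_\omega$, where
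$a_\omega$ is the product of the $a_j$ along $\omega$. Thus $\pi$
annihilates $Z_n$ if and only if $\pi(a_1,\dots,a_g)$ vanishes to order at
least $n$ at $s_0$. Since $S_n=Z_n$ for all $n$ and $n'$, \eqref{ann} gives
\begin{equation}\label{orders}
\ord\,\pi(T_1,\dots,T_g)\,u=\ord_{s_0}\pi(a_1,\dots,a_g)
\end{equation}
for every noncommutative polynomial $\pi$.

By \eqref{regular}, there is a $\xi$ such that $y:=\sum_j\xi_ja_j$ has a
simple zero at $s_0$. We use $y$ as local coordinate, so that
$K_0\subseteq\C((y))$. Then \eqref{orders} implies \eqref{H1}. Given
$\phi\in\C[[y]]$, let $\phi_n$ and $\psi_n$ be the truncations of $\phi$
and $a_j\phi$ modulo $y^n$. By \eqref{orders}, the vector
$T_j\Phi(\phi_n)-\Phi(\psi_n)$ has order at least $n$. Letting
$n\to\infty$, we obtain \eqref{H2} with $\theta_j\phi=a_j\phi$.

Proposition~\ref{prop} now gives $a_j=\theta_j(1)\in K$. Hence
$\C(y)\subseteq K_0\subseteq K$, and the system is algebraic.

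The $\xi$ for which $y$ fails to have a simple zero at $o$ or pole divisor
exactly $D$ lie in finitely many proper subspaces of $\C^g$. We repeat the
argument with $\xi$ outside these subspaces. By (F1), $[K_0:\C(y)]=d$, and
so (ii) gives $pd\le l$. Choose $\alpha\in\C$ such that $h-\alpha$ vanishes
at none of the finitely many places of $K$ above $o$. By (iii) and (F4),
the norm of $h-\alpha$ from $K$ to $K_0$ has pole divisor $p\cdot o$. Thus
$q\le p$, and $l\ge dq$. For a pencil \eqref{fromclass}, (ii) also gives
$q\le p\le\rank T=\rank\Sigma_\xi$. This proves (c).

\medskip
\emph{The upper bound.}
We adapt the classical construction of periodic difference operators from
an algebraic curve \cite{Kri78,MoeM79}. From here on, $h\in K_0$ denotes a
function with pole divisor $q\cdot o$. Write its zero divisor as
$\zeta_0+\cdots+\zeta_{q-1}$, and set $\zeta_{k+q}:=\zeta_k$. For a divisor
$G$, put $G_k:=G+\zeta_0+\cdots+\zeta_{k-1}$.

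We claim that there is a $G$ of degree $\gamma-1$, not involving $o$, with
\begin{equation}\label{van}
L(G_k-k\,o)=0\quad\text{and}\quad L(G_{k+d}-D-k\,o)=0
\qquad\text{for all }k\ge0 .
\end{equation}
The divisors in \eqref{van} have the same degree as $G$, and their linear
equivalence classes depend only on $k$ modulo $q$. So only $2q$ spaces need
to be considered. Start with any $G$ of degree $2\gamma$ that does not
involve $o$. By (F3), all $2q$ spaces have dimension $\gamma+1$. As long as
they are nonzero, subtracting from $G$ a place outside a suitable finite
set lowers each dimension by one. Doing this $\gamma+1$ times, and avoiding
$o$, proves the claim.

For $0\le k<q$, (F3) provides nonzero functions
\begin{equation}\label{ek}
e_k\in L(G_{k+1}-k\,o),\qquad\tilde e_k\in L(G_{k+d+1}-D-k\,o),
\end{equation}
since both divisors have degree $\gamma$. By \eqref{van} with $k+1$ in
place of $k$, both functions have order exactly $k$ at $o$. We scale them
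to have the same leading Taylor coefficient. Next, set $e_{k+q}:=e_k/h$ and
$\tilde e_{k+q}:=\tilde e_k/h$. Then \eqref{ek} and the two properties just
stated hold for all $k\ge0$.

The space $L(G_{k+d+1}-(k+1)\,o)$ contains $e_{k+1},\dots,e_{k+d}$. These
functions span it. Indeed, by subtracting a combination of them, any
element can be reduced to one of order at least $k+d+1$ at $o$, which is
zero by \eqref{van}. The space also contains $e_k-\tilde e_k$, and it
contains $a_j\tilde e_k$ because $a_j\in L(D-o)$. Hence there are unique
scalars with
\begin{equation}\label{band2}
e_k-\tilde e_k=\sum_{t=1}^d\beta_{0,k,t}\,e_{k+t},\qquad
a_j\tilde e_k=\sum_{t=1}^d\beta_{j,k,t}\,e_{k+t}.
\end{equation}
Dividing these relations by $h$ shows that
$\beta_{j,k+q,t}=\beta_{j,k,t}$ for all $k\ge0$ and $0\le j\le g$.

Now expand
\begin{equation}\label{xexp}
x=\sum_{k\ge0}\frac{\tilde e_k}{e_0}\,W_k .
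\end{equation}
Since $\tilde e_k/e_0$ has order $k$ at $s_0$, we have
$Z_n=\spa\{W_0,\dots,W_{n-1}\}$. By \eqref{band2}, the equation
$(I-\sum_ja_jX_j)\,e_0x=e_0R$ reads
\[
\sum_{k\ge0}e_kW_k-\sum_{k\ge0}\sum_{t=1}^de_{k+t}\,A_{k,t}W_k=e_0R .
\]
This is a recurrence \eqref{rec} of order $d$, period $q$, and preperiod
$0$. Its cyclic class has size $dq$ and satisfies $S_n=Z_n$, so
\eqref{fromclass} is a moment pencil. This proves (b) and completes the
proof of (a). \qed

\section{Matrices arising in systems with square roots.}\label{sec-examples}

\subsection{Recovery of the state.}

The pencil just constructed determines $x(s)$ itself, in addition to the
moment spaces. For $0\le k<q$, let $Y_k(z)$ be the top block in position
$k$ of $(I-z\Mc)^{-1}\Rc$. Then $Y_k(z)=\sum_{i\ge0}z^{k+iq}W_{k+iq}$, and
\eqref{xexp} becomes
\[
x(s)=\sum_{k=0}^{q-1}\frac{\tilde e_k(s)}{e_0(s)}\,z^{-k}\,Y_k(z),\qquad
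z^q=\frac1{h(s)},
\]
for $s$ near $s_0$. In this sense the cyclic class is an exact first-order
formulation of \eqref{sys}. Each step of \eqref{rec} needs only one solve
with $P(s_0)$.

\subsection{Cavities with waveguide ports.}

Models of a cavity with $J$ waveguide ports have the form \cite{LiaBLK10}
\[
P(s)=P_0+sP_1+\sum_{j=1}^J\sqrt{s-\sigma_j}\;P_{j+1}.
\]
Let the $\sigma_j$ be distinct and different from $s_0$. The field $K_0$
has degree $2^J$ over $\C(s)$, and $D$ is the pole divisor of $s$, so
$d=2^J$. Above each of the points $\sigma_1,\dots,\sigma_J,\infty$ lie
$2^{J-1}$ places of ramification index two. The Riemann--Hurwitz formula
gives $\gamma=1+2^{J-2}(J-3)$.

By Theorem~\ref{thm2}, the least size of a moment pencil is $2$, $4$, and
$16$ for $J=1$, $2$, and $3$. For $J=4$, it is $96$ for all but finitely
many $s_0$. A recurrence with constant coefficients suffices for one or two
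ports, and does not suffice for three or more.

\subsection{An explicit example of genus one.}

Let $s_0=0$, $f_1=s$, and $f_2=(\sqrt{1+4s^4}-1)/(2s)$. These functions
parametrize the cubic $f_2=f_1^3-f_1f_2^2$, which has genus one. Thus $d=3$
and $q=2$, and the least size is $6$. It is attained by the recurrence
\begin{equation}\label{ell}
W_0=R,\qquad W_k=X_1W_{k-1}+(-1)^kW_{k-2}+X_2W_{k-3},\quad k\ge1,
\end{equation}
where $W_{-1}=W_{-2}=0$.

To verify this, put $\tau:=f_2/s$ and $X:=X_1+\tau X_2$. Then
$\tau=s^2(1-\tau^2)$ and $f_1X_1+f_2X_2=sX$. By \eqref{ell}, the series
$H_0:=\sum_k\tau^kW_{2k}$ and $H_1:=\sum_k\tau^kW_{2k+1}$ satisfy
\[
(1-\tau)H_0=R+\tau XH_1,\qquad(1+\tau)H_1=XH_0 .
\]
For $x:=(1-\tau)H_0+s(1-\tau^2)H_1$, it follows that
\[
sXx=s(1-\tau)XH_0+\tau XH_1=x-R .
\]
So $x$ is the state. The scalar factor of $W_k$ in $x$ has order $k$ in
$s$, and hence $W_0,\dots,W_{n-1}$ span $Z_n$. Without the alternating
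sign, \eqref{ell} would generate the moment spaces of an ordinary
third-order system.

\section{Concluding remarks.}\label{sec-concl}

For nondegenerate affine classes with starting blocks $c\otimes R$, we have
shown that the subspaces $S_n$ that can be copied are exactly those of
nondegenerate periodic recurrences. For systems with algebraic frequency
dependence and a regular expansion point, the least size of a moment pencil
is the degree of the curve times the first positive nongap at that point.

The form of the starting block matters. The methods of
\cite{LuSB16,VanMM15} use the bound $\dim S_n\le n+l-1$ for arbitrary
starting vectors. In the class \eqref{class}, take a starting vector with
blocks $r_1,\dots,r_l$ such that all $r_i$ and $X_jr_i$ are linearly
independent. Then
$\dim S_2=l+\rank\begin{bmatrix}\Sigma_1&\cdots&\Sigma_g\end{bmatrix}$.
That bound therefore forces the ranges of $\Sigma_1,\dots,\Sigma_g$ into a
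single line, as in \eqref{caseI}. Restarted methods for the cyclic classes
will have to respect the cyclic pattern.

We have not classified degenerate classes or classes with nonaffine
dependence on the free blocks. Nor have we studied how the divisor $G$ of
Subsection~\ref{ssec-thm2} should be chosen for numerical stability.

{\small
\begin{thebibliography}{99}

\bibitem{AliBFH00}
J.~I. Aliaga, D.~L. Boley, R.~W. Freund, and V.~Hern\'andez,
\emph{A Lanczos-type method for multiple starting vectors},
Math. Comp., 69 (2000), pp.~1577--1601.

\bibitem{BaiS05}
Z.~Bai and Y.~Su,
\emph{SOAR: A second-order Arnoldi method for the solution of the quadratic
eigenvalue problem}, SIAM J. Matrix Anal. Appl., 26 (2005), pp.~640--659.

\bibitem{BerR11}
J.~Berstel and C.~Reutenauer,
\emph{Noncommutative Rational Series with Applications},
Cambridge University Press, 2011.

\bibitem{BitC09}
S.~Bittanti and P.~Colaneri,
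\emph{Periodic Systems: Filtering and Control}, Springer, 2009.

\bibitem{DopG19}
F.~M. Dopico and J.~Gonz\'alez-Pizarro,
\emph{A compact rational Krylov method for large-scale rational eigenvalue
problems}, Numer. Linear Algebra Appl., 26 (2019); arXiv:1705.06982.

\bibitem{FarK92}
H.~M. Farkas and I.~Kra,
\emph{Riemann Surfaces}, 2nd ed., Springer, 1992.

\bibitem{Fre05}
R.~W. Freund,
\emph{Krylov subspaces associated with higher-order linear dynamical
systems}, BIT, 45 (2005), pp.~495--516; arXiv:math/0501484.

\bibitem{JarMR17}
E.~Jarlebring, G.~Mele, and O.~Runborg,
\emph{The waveguide eigenvalue problem and the tensor infinite Arnoldi
method}, SIAM J. Sci. Comput., 39 (2017), pp.~A1062--A1088.

\bibitem{Kri78}
I.~M. Krichever,
\emph{Algebraic curves and non-linear difference equations},
Russian Math. Surveys, 33:4 (1978), pp.~255--256.

\bibitem{LiaBLK10}
B.-S. Liao, Z.~Bai, L.-Q. Lee, and K.~Ko,
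\emph{Nonlinear Rayleigh--Ritz iterative method for solving large scale
nonlinear eigenvalue problems}, Taiwanese J. Math., 14 (2010),
pp.~869--883.

\bibitem{LuSB16}
D.~Lu, Y.~Su, and Z.~Bai,
\emph{Stability analysis of the two-level orthogonal Arnoldi procedure},
SIAM J. Matrix Anal. Appl., 37 (2016), pp.~195--214.

\bibitem{RinJ21}
E.~Ringh and E.~Jarlebring,
\emph{Nonlinearizing two-parameter eigenvalue problems},
SIAM J. Matrix Anal. Appl., 42 (2021); arXiv:1907.00913.

\bibitem{Sti09}
H.~Stichtenoth,
\emph{Algebraic Function Fields and Codes}, 2nd ed., Springer, 2009.

\bibitem{VanMM15}
R.~Van Beeumen, K.~Meerbergen, and W.~Michiels,
\emph{Compact rational Krylov methods for nonlinear eigenvalue problems},
SIAM J. Matrix Anal. Appl., 36 (2015), pp.~820--838.

\bibitem{MoeM79}
P.~van Moerbeke and D.~Mumford,
\emph{The spectrum of difference operators and algebraic curves},
Acta Math., 143 (1979), pp.~93--154.

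\bibitem{ZhaXTS25}
Y.~Zhang, Y.~Xu, C.~Tan, and Y.~Su,
\emph{Multistep methods for Floquet multipliers and subspaces},
arXiv:2510.23082, 2025.

\end{thebibliography}
}

\section*{Appendix A.}

We show that the bound $\nu+p\le l$ in Theorem~\ref{thm1} is sharp. Let
$\nu\ge0$ and $p\ge1$ be given, and set $g=l=\nu+p$. Consider the
nondegenerate recurrence of order one
\[
W_{k+1}=X_{\langle k\rangle+1}W_k ,
\]
where $\langle k\rangle$ is defined as in Subsection~\ref{ssec-rec} with
$\nu'=\nu$. Its cyclic class has size $l$.

Suppose that \eqref{tri} also holds for this class with another periodic
recurrence, with terms $W_k'$ and coefficients $A'_{i,t}$. The test data
allow us to regard $W_k$ and $W_k'$ as noncommutative polynomials in the
$X_j$. By \eqref{tri}, the first $n$ terms of the two sequences span the
same space for every $n$. Since the $W_k$ are linearly independent,
\begin{equation}\tag{A.1}\label{same}
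W_k'\in\vartheta_kW_k+\spa\{W_0,\dots,W_{k-1}\}
\quad\text{with scalars }\vartheta_k\ne0 .
\end{equation}
The part of degree $k$ of $W_k'$ is the product of the linear parts of
$A'_{k-1,1},\dots,A'_{0,1}$. By \eqref{same}, the linear part of $A'_{k,1}$
is therefore a nonzero multiple of $X_{\langle k\rangle+1}$. So the second
recurrence has preperiod at least $\nu$, and its period is a multiple of
$p$.

\section*{Appendix B.}

We show that assumption \eqref{nondeg} cannot be dropped. Let $l=5$, $g=3$,
and
\[
\Mc=\begin{bmatrix}
0&0&X_1&0&0\\ 0&0&0&2X_1&0\\ I&0&0&0&0\\ 0&I&0&0&0\\ X_2&X_3&0&0&0
\end{bmatrix},\qquad
\Rc=\begin{bmatrix}R\\R\\0\\0\\0\end{bmatrix}.
\]
Set $W_{2k}:=X_1^kR$ and $W_{2k+1}:=(X_2+2^kX_3)X_1^kR$. By induction, the
blocks of $\Mc^{2k}\Rc$ are $(W_{2k},\,2^kW_{2k},\,0,\,0,\,0)$, and those
of $\Mc^{2k+1}\Rc$ are $(0,\,0,\,W_{2k},\,2^kW_{2k},\,W_{2k+1})$. Hence the
class has the copy property.

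Suppose that statement (b) of Theorem~\ref{thm1} holds, with terms $W_k'$
and scalars $\beta_{j,i,t}$. Then \eqref{same} holds again. Thus the words
$X_2X_1^k$ and $X_3X_1^k$ occur in $W'_{2k+1}$ with nonzero coefficients in
the ratio $1:2^k$. Neither word occurs in $W_0',\dots,W'_{2k}$, and among
these terms only $W'_{2k}$ contains the word $X_1^k$. It follows from
\eqref{rec} that
\[
\beta_{3,2k,1}=2^k\beta_{2,2k,1}\ne0\qquad\text{for all }k\ge0 ,
\]
which contradicts the periodicity in \eqref{coef}.

\end{document}
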